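# Robust Boundary Stabilization of Stochastic Hyperbolic PDEs Under a Cut-Norm Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies which random parameter deviations a nominal backstepping controller can tolerate. The plant consists of $n+m$ linear hyperbolic partial differential equations (PDEs). Its parameters form a bounded random process, not necessarily Markov, and its speeds depend only on time and stay away from zero. We first define a distance to the nominal plant from signed averages and a cut norm in characteristic coordinates. Only the reflection at the actuated boundary is measured uniformly. We then prove exponential stability in mean square, in any prescribed moment, and almost surely, provided this distance has a small conditional mean after a fixed time lag. Finally, we show that the cut norm is optimal for the two couplings between a pair of counter-propagating waves. Among translation-invariant seminorms that do not increase under restriction to rectangles, it is the weakest for which any nonanticipative controller is robust at every amplitude bound.

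## I. Introduction

Traffic flow, open channels and gas networks are commonly modeled by hyperbolic PDEs actuated at a boundary [2]. When the coefficients are known, backstepping stabilizes coupled systems of this type [3], [4], including time-varying ones [5]. Finite-time stable systems of a related class remain exponentially stable under uniformly small perturbations [6]. Random coefficients, however, need not be uniformly close to any nominal value.

Auriol, Pereira and Kulcsár [7] studied nominal backstepping for $2\times2$ systems with Markov-jumping parameters. Zhang, Auriol and Yu [1], the starting point of this paper, stated mean-square stability of a $3+1$ system when the mean absolute deviation of the parameters is small. Similar conditions appear for traffic models [8] and for learned kernels [9], [10]. More recently, Zhang, Cao, Yu and Liu [11] proved pathwise stability of $2\times2$ systems with input delay when every mode is close to the nominal one. All these conditions constrain the magnitude of the deviation.

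The main results of this paper replace the magnitude by a much weaker quantity and show that its key term cannot be weakened.

- Theorem 1 covers bounded non-Markov parameters, needs no bound on jump rates, and gives any decay rate below the nominal one. All parameters except the reflection at the actuated end may be far from their nominal values at all times.
- Theorem 2 concerns the two couplings between a rightward and a leftward wave. For every nominal plant covered by Theorem 1, it determines which local, translation-invariant seminorms give robustness at all amplitude bounds. They are exactly those that control the cut norm on bounded sets. For any other such seminorm, even a controller that observes the parameters fails.

Our hypothesis is conditional on the past. Section V-A shows that the unconditional hypothesis of [1] is insufficient, and Corollary 1 gives a valid version of it. Our thresholds come from a compactness argument and are not explicit.

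Several tools are borrowed. The cut norm is due to Frieze and Kannan [12], and its relations to operator norms and four-cycle integrals are standard [13], [14]. Compactness from transversal characteristics underlies both compensated compactness [15] and the smoothing in [6]. Resonance between oscillating waves is classical [16], and our converse is in the spirit of the uncertainty threshold principle [17].

Section II describes the system. Section III gives the controller, the distance and the main results, which are proved in Section IV. Section V contains examples.

## II. Problem Statement

For $(x,t)\in[0,1]\times\mathbb R^+$, consider

$$\mathbf w_t+\Lambda(t)\mathbf w_x=\Sigma(x,t)\mathbf w,\tag{1}$$

with the boundary conditions

$$\mathbf w^+(0,t)=Q(t)\mathbf w^-(0,t),\qquad \mathbf w^-(1,t)=R(t)\mathbf w^+(1,t)+U(t).\tag{2}$$

Here $\mathbf w=(\mathbf w^+,\mathbf w^-)\in\mathbb R^n\times\mathbb R^m$ and $\Lambda=\mathrm{Diag}\{\lambda_i\}$. The speeds are positive for $i\in\mathcal I^+=\{1,\dots,n\}$ and negative for $i\in\mathcal I^-=\{n+1,\dots,n+m\}$. The positive block of $\Lambda$ is $\Lambda^+$. A pair $(i,j)\in\mathcal I^-\times\mathcal I^+$ is called *opposite*.

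A measurable parameter path $\mathscr X=(\Lambda,\Sigma,Q,R)$ is *$M$-admissible* if

$$M^{-1}\le|\lambda_i|\le M,\qquad |\Sigma|,\ |Q|,\ |R|\le M,$$

where matrices carry the Euclidean operator norm. An $M$-admissible *process* has such paths and is progressively measurable for a filtration $(\mathcal F_t)$.

The nominal parameters $\mathscr X_0=(\Lambda_0,\Sigma_0(x),Q_0,R_0)$ are deterministic and independent of time. Their entries carry a superscript $0$. We always take $M$ large enough for $\mathscr X_0$ to be admissible. We write $\|\mathscr X(t)-\mathscr X_0\|$ for the sum of the norms of the four deviations, with a supremum over $x$ for $\Sigma$.

Set $a_i(t)=\int_0^t\lambda_i$. A solution is a function $\mathbf w\in C(\mathbb R^+;L^2)$ such that each $w_i$ is absolutely continuous, with derivative $(\Sigma\mathbf w)_i$, along almost every characteristic $x=y+a_i(t)$. Its boundary traces must be locally square integrable and satisfy (2). Unmarked norms of functions are $L^2$ norms.

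The setting of [1] is $n=3$, $m=1$, with $\mathscr X$ a finite Markov chain with bounded rates. The hypothesis used there is

$$\mathbb E\|\mathscr X(t)-\mathscr X_0\|\le\epsilon^\star\quad\text{for all }t>0.\tag{3}$$

## III. Backstepping Controller and Main Results

This section recalls the nominal law, defines the distance to the nominal plant, and states the results.

### A. Nominal control law

The control law is

$$U(t)=-R_0\mathbf w^+(1,t)+\int_0^1F(\xi)\mathbf w(\xi,t)\,d\xi,\qquad F\in L^2.\tag{4}$$

Let $\Phi(t,s)$ be the closed-loop evolution operator, and let $\Phi_0(t-s)$ be its nominal counterpart.

**Assumption 1.** There are $C_0,\omega>0$ such that $\|\Phi_0(t)\|\le C_0e^{-\omega t}$ for $t\ge0$.

The backstepping law of [1] has the form (4), with $F$ given by the kernels at $x=1$. It satisfies Assumption 1 for every $\omega$. Indeed, the leftward component of its target system vanishes in finite time. The remaining components $\alpha$ then have zero inflow and only local and Volterra couplings. Hence $\int_0^1e^{-\nu x}|\alpha|^2dx$ decays at a rate at least $\nu/M-C$, with $C$ independent of $\nu$. The finite-time $n+m$ law of [4] also allows every $\omega$.

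### B. Distance to the nominal plant

A *rectangle* is the product of a space interval and a time interval. For a bounded time interval $I$ and a bounded function $f$ on $[0,1]\times I$, define

$$\|f\|_{ij}=\sup_{S,A,A'}\left|\iint_S f(x,t)\,\mathbf 1_A(x-a_i(t))\,\mathbf 1_{A'}(x-a_j(t))\,dx\,dt\right|.\tag{5}$$

The supremum is over rectangles $S\subset[0,1]\times I$ and Borel sets $A,A'\subset\mathbb R$. For an opposite pair, we call (5) the *cut norm*. The *line norm* $\|f\|_i:=\|f\|_{ii}$ involves only integrals along one family of characteristics. Clearly

$$\max\{\|f\|_i,\|f\|_j\}\le\|f\|_{ij}\le\|f\|_{L^1}.\tag{6}$$

For a function of time alone, let $|f|_I=\sup_J|\int_Jf|$, where $J$ ranges over the subintervals of $I$.

Write $\tilde\Sigma=\Sigma-\Sigma_0$. For an opposite pair, set

$$c_{ij}(t)=\lambda_j(t)-\lambda_i(t),\qquad \Gamma_{ij}=\Sigma_{ij}-\frac{c_{ij}}{c^0_{ij}}\,\Sigma^0_{ij}.$$

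In the setting of [1], $\Gamma$ is the coefficient $\mathbf f_1$ of the stochastic target system.

**Definition 1.** The distance $d(I)$ is the largest of the following numbers:

1. $|\Lambda-\Lambda_0|_I$ and $|\Lambda^+Q-\Lambda_0^+Q_0|_I$;
2. $\|\tilde\Sigma_{ij}\|_i$ and $\|\tilde\Sigma_{ij}\|_j$, for all $i,j$;
3. $\|\Gamma_{ij}\|_{ij}$, for all opposite pairs;
4. $\operatorname{ess\,sup}_I|R-R_0|$.

The suprema over rectangles and sets can be restricted to countable families, so $d([s,t])$ is $\mathcal F_t$-measurable. The distance is subadditive over adjacent intervals. For intervals of length one,

$$d(I)\le C_d\sup_{t\in I}\|\mathscr X(t)-\mathscr X_0\|,\tag{7}$$

with $C_d$ depending only on $M$. There is no reverse inequality, because the absolute values in items 1–3 lie outside the integrals.

### C. Mean-square exponential stabilization

We begin with well-posedness.

**Lemma 1.** *For every $M$-admissible path and every initial state in $L^2$, system (1)–(2) has a unique solution, both for a prescribed $U\in L^2_{\rm loc}$ and under (4). There is $b\ge1$, depending only on $M$ and $F$, such that in closed loop*

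$$\|\mathbf w(t)\|^2+\int_s^t\big(|\mathbf w(0,r)|^2+|\mathbf w(1,r)|^2\big)dr\le e^{2b(1+t-s)}\|\mathbf w(s)\|^2.\tag{8}$$

*Proof.* No characteristic crosses the domain in a time $\tau<1/M$. Given $\mathbf v\in C([s,s+\tau];L^2)$, replace $\mathbf w$ by $\mathbf v$ in the source of (1) and in the integral of (4). Integration along characteristics gives the outgoing traces $\mathbf w_{\rm out}$. Then (2) gives the incoming traces $\mathbf w_{\rm in}$, and another integration gives $\mathbf w$. The map $\mathbf v\mapsto\mathbf w$ has Lipschitz constant at most $C\sqrt\tau$. Picard iteration on successive short intervals gives existence, uniqueness and adaptedness.

For $\chi\in C^1[0,1]$, integration along characteristics also gives, for almost every $t$,

$$\frac d{dt}\int_0^1\chi w_i^2\,dx=-\lambda_i\big[\chi w_i^2\big]_{x=0}^{x=1}+\int_0^1\big(\lambda_i\chi'w_i^2+2\chi w_i(\Sigma\mathbf w)_i\big)dx.\tag{9}$$

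In closed loop, $|\mathbf w_{\rm in}|^2\le C(|\mathbf w_{\rm out}|^2+\|\mathbf w\|^2)$. Choose affine weights $\chi_i$ equal to $1$ at the inflow end and to a large constant at the outflow end. Then $V=\sum_i\int\chi_iw_i^2$ satisfies $\dot V+|\mathbf w_{\rm in}|^2+|\mathbf w_{\rm out}|^2\le CV$, which implies (8). ∎

Our first result is a sufficient condition for robust stabilization.

**Theorem 1.** *Let Assumption 1 hold and let $0<\zeta<\omega$. There are $\delta,\kappa>0$, depending only on $M$, $\zeta$ and the nominal closed loop, with the following property. Let $p\ge1$ and $h\ge0$. Suppose that an $M$-admissible process satisfies, almost surely for each $t\ge0$,*

$$\mathbb P\big(d([t+h,t+h+1])>\delta\ \big|\ \mathcal F_t\big)\le e^{-\kappa p(1+h)}.\tag{10}$$

*Then the closed loop (1), (2), (4) satisfies*

$$\mathbb E\|\Phi(t,0)\|^p\le e^{\kappa p(1+h)}e^{-p\zeta t},\qquad t\ge0,\tag{11}$$

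*and $\limsup_{t\to\infty}t^{-1}\log\|\Phi(t,0)\|\le-\zeta$ almost surely. In particular, the closed loop is mean-square exponentially stable if, for all $t\ge0$,*

$$\mathbb E\big[d([t+h,t+h+1])\ \big|\ \mathcal F_t\big]\le\delta e^{-2\kappa(1+h)}.\tag{12}$$

For the backstepping laws above, $\zeta$ is arbitrary. By (7), uniformly small deviations satisfy (10). The next corollary treats the Markov setting of [1].

**Corollary 1.** *Let Assumption 1 hold, and fix $M$, $h$ and $\tau^\star$. There is $\epsilon^\star>0$ such that (4) is mean-square exponentially stabilizing for every $M$-admissible, right-continuous, finite Markov chain whose total jump rates are at most $\tau^\star$ and which satisfies*

$$\mathbb E\big[\|\mathscr X(s)-\mathscr X_0\|\ \big|\ \mathscr X(t)\big]\le\epsilon^\star\quad\text{whenever } t\ge0,\ s\ge t+h.$$

We next ask whether the cut norm can be replaced by something weaker. A *gauge* is a seminorm $\|\cdot\|_*$ on the bounded, measurable, compactly supported functions on $\mathbb R^2$ that is translation invariant and satisfies $\|\mathbf 1_Sf\|_*\le\|f\|_*$ for every rectangle $S$. Examples are the $L^q$ norms, and the line and cut norms formed with the nominal speeds.

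Fix a gauge and an opposite pair $(i,j)$. An $M$-admissible process is *$(M,\epsilon)$-close* if:

- all parameters other than $\Sigma_{ij}$ and $\Sigma_{ji}$ are nominal;
- on every path, the restrictions of $\tilde\Sigma_{ij}$ and $\tilde\Sigma_{ji}$ to each $[0,1]\times[t,t+1]$ have gauge at most $\epsilon$.

A control with paths in $L^2_{\rm loc}$ is *nonanticipative* if its restriction to $[0,t]$ is determined by the initial state and the parameters on $[0,t]$.

**Theorem 2.** *Under Assumption 1, the following statements are equivalent.*

*(a) For every $M$ there is $\epsilon>0$ such that (4) is mean-square exponentially stabilizing for every $(M,\epsilon)$-close process.*

*(b) For every $M$ there is $\epsilon>0$ such that, for every $(M,\epsilon)$-close process and every initial state, some nonanticipative control keeps $\mathbb E\|\mathbf w(t)\|$ bounded.*

*(c) Every uniformly bounded sequence $f_k$ supported in $[0,1]^2$ with $\|f_k\|_*\to0$ satisfies $\|f_k\|_{ij}\to0$, where the cut norm uses the nominal speeds.*

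These results are proved in the next section.

## IV. Stability Analysis

The main step is a deterministic estimate on one time window. To obtain it, we pass to the limit along parameter paths whose distance tends to zero.

### A. Products of coefficients and waves

Fix $T$, let $D=(0,1)\times(0,T)$, and extend functions on $D$ by zero. In this subsection, constants may depend on $T$, $M$ and the uniform bounds of the functions involved. Define

$$(\mathcal L_if)(y)=\int_0^Tf(y+a_i(t),t)\,dt,\qquad(\mathcal L_i^*g)(x,t)=g(x-a_i(t)).$$

These are mutually adjoint operators between $L^2(D)$ and $L^2(\mathbb R)$, of norm at most $\sqrt T$.

Extend the speeds by their nominal values outside $[0,T]$. For an opposite pair,

$$\Theta(x,t)=(x-a_i(t),\,x-a_j(t))$$

is then a bi-Lipschitz bijection of $\mathbb R^2$, with absolute Jacobian $c_{ij}(t)\in[2/M,2M]$.

**Lemma 2.** *Let $f$ be bounded, let $S\subset D$ be a rectangle, and let $g,\psi\in L^2(\mathbb R)$. For every $j$,*

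$$\Big|\iint_Sf\,\mathcal L_j^*\psi\Big|\le C\|f\|_j^{1/2}\|\psi\|.\tag{13}$$

*For every opposite pair,*

$$\Big|\iint_Sf\,(\mathcal L_i^*g)(\mathcal L_j^*\psi)\Big|\le C\|f\|_{ij}^{1/2}\|g\|\|\psi\|.\tag{14}$$

*Proof.* The function $G=\mathcal L_j(\mathbf 1_Sf)$ is bounded by $C$. Integrating it over $\{G>0\}$ and $\{G<0\}$ gives $\|G\|_{L^1}\le2\|f\|_j$. Hence $\|G\|^2\le C\|f\|_j$, which proves (13).

The bilinear form in (14) has the bounded kernel $(\mathbf 1_Sf/c_{ij})\circ\Theta^{-1}$. The associated operator therefore has norm at most $C$ from $L^1$ to $L^\infty$. For real $g,\psi$ bounded by one, splitting into positive and negative parts and integrating over level sets bounds the form by $4\|f\|_{ij}$. Thus the norm from complex $L^\infty$ to $L^1$ is at most $16\|f\|_{ij}$. The Riesz–Thorin theorem gives (14), as in [13]. ∎

Now let $\mathscr X^k$ be $M$-admissible paths with $d^k([0,T])\to0$. Item 1 of Definition 1 shows that $a_i^k\to a_i^0$ uniformly. It also shows that $\Lambda^k\to\Lambda_0$ and $\Lambda^{+,k}Q^k\to\Lambda_0^+Q_0$ weakly-$*$ in $L^\infty(0,T)$.

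If $\phi^k$ are uniformly bi-Lipschitz bijections of $\mathbb R$ or $\mathbb R^2$ converging uniformly to $\phi$, then

$$f^k\to f\text{ in }L^2\quad\Longrightarrow\quad f^k\circ\phi^k\to f\circ\phi\text{ in }L^2.\tag{15}$$

This is clear for a fixed continuous function with compact support, and it follows in general by density. In particular, $\mathcal L_i^kf\to\mathcal L_i^0f$ for each $f\in L^2(D)$. By duality,

$$g^k\rightharpoonup g\quad\Longrightarrow\quad\mathcal L_i^{k*}g^k\rightharpoonup\mathcal L_i^{0*}g.\tag{16}$$

Call a sequence $z^k$ a *$j$-wave* if $z^k(x,t)=Z^k(x-a_j^k(t),t)$ on $D$, where the maps $t\mapsto Z^k(\cdot,t)\in L^2(\mathbb R)$ are uniformly bounded and uniformly Lipschitz.

For closed-loop solutions with bounded initial data, $w_j^k$ is a $j$-wave. To see this, extend $w_j^k$ as a constant along each characteristic before it enters $D$ and after it leaves, and by zero on characteristics that miss $D$. Then $\|Z^k(\cdot,0)\|$ is bounded by (8), and $\|\partial_tZ^k(\cdot,t)\|\le M\|\mathbf w^k(t)\|$.

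**Lemma 3.** *Let $z^k$ be a $j$-wave with $z^k\rightharpoonup z$ in $L^2(D)$.*

*(a) If the functions $f^k$ are uniformly bounded and $\|f^k\|_j\to0$, with the norm formed from the $k$th path, then $f^kz^k\rightharpoonup0$.*

*(b) If $(i,j)$ is opposite and $S\subset D$ is a rectangle, then*

$$\mathcal L_i^k(\mathbf 1_S\Sigma_{ij}^kz^k)\to\mathcal L_i^0(\mathbf 1_S\Sigma_{ij}^0z)\quad\text{strongly in }L^2(\mathbb R).$$

*(c) For all $i,l$, if $v^k\to v$ strongly in $L^2(D)$, then $\mathcal L_i^k(\Sigma_{il}^kv^k)\to\mathcal L_i^0(\Sigma_{il}^0v)$ strongly.*

*Proof.* Divide $[0,T]$ into intervals of length at most $\eta$, and freeze $Z^k$ at their left endpoints. This changes $z^k$ by at most $C\eta$ in $L^2(D)$. Along a subsequence, the finitely many frozen profiles converge weakly. By (16), the frozen functions then have a weak limit, which lies within $C\eta$ of $z$. Since $\eta$ is arbitrary and the argument applies to every subsequence, it suffices to treat $z^k=\mathcal L_j^{k*}\psi^k$ on a rectangle, with $\psi^k\rightharpoonup\psi$.

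Part (a) follows from (13), because indicators of rectangles span a dense subspace of $L^2(D)$.

For strong convergence we use the following criterion. If $\langle u^k,g^k\rangle\to\langle u,g\rangle$ whenever $g^k\rightharpoonup g$, then $u^k\to u$. Indeed, constant sequences give weak convergence, and $g^k=u^k$ gives convergence of the norms.

For (b), set $\varphi=\mathbf 1_S\Sigma_{ij}^0/c_{ij}^0$. Pairing with $g^k$ gives

$$\iint_S\Gamma_{ij}^k(\mathcal L_i^{k*}g^k)(\mathcal L_j^{k*}\psi^k)+\iint_{\mathbb R^2}\big(\varphi\circ(\Theta^k)^{-1}\big)(y,y')\,g^k(y)\psi^k(y')\,dy\,dy'.$$

The first term tends to zero by (14). In the second, the kernel converges strongly by (15), while $g^k\otimes\psi^k\rightharpoonup g\otimes\psi$ in $L^2(\mathbb R^2)$. Changing variables back, the limit is $\iint_S\Sigma_{ij}^0(\mathcal L_i^{0*}g)(\mathcal L_j^{0*}\psi)$, as required.

For (c), the sequence $\mathcal L_i^{k*}g^k$ is an $i$-wave, and $\|\tilde\Sigma_{il}^k\|_i\to0$. Part (a) and (16) give $\Sigma_{il}^k\mathcal L_i^{k*}g^k\rightharpoonup\Sigma_{il}^0\mathcal L_i^{0*}g$. Pair this with $v^k$ and apply the criterion. ∎

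### B. Estimate on one time window

**Lemma 4.** *Under Assumption 1, there is $C_1$ with the following property. For each $T\ge M+1$ there is $\delta_T>0$ such that, for every $M$-admissible path,*

$$d([s,s+T])\le\delta_T\quad\Longrightarrow\quad\|\Phi(s+T,s)\|\le C_1e^{-\omega T}.$$

*Proof.* By time translation, take $s=0$. Let $d^k([0,T])\to0$ and $\|\mathbf w^k(0)\|\le1$. We show that a subsequence satisfies $\limsup\|\mathbf w^k(T)\|\le Ce^{-\omega T}$, with $C$ independent of $T$ and of the sequence. The lemma then follows by contradiction, with $C_1=2C$.

*Step 1: the inflow at $x=1$ converges strongly.* For $\varphi\in C_c^1(0,1)$, the functions $t\mapsto\int\varphi w_i^k\,dx$ are uniformly Lipschitz by (1) and (8). The Arzelà–Ascoli theorem gives a subsequence with $\mathbf w^k(t)\rightharpoonup\mathbf w(t)$ for every $t$, where $\mathbf w$ is weakly continuous. In particular, $\mathbf w^k\rightharpoonup\mathbf w$ in $L^2(D)$. Dominated convergence, (8) and item 4 of Definition 1 give

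$$\mathbf w^{-,k}(1,\cdot)=(R^k-R_0)\mathbf w^{+,k}(1,\cdot)+\int_0^1F\mathbf w^k\,d\xi\ \longrightarrow\ \int_0^1F\mathbf w\,d\xi\quad\text{in }L^2(0,T).\tag{17}$$

*Step 2: the leftward components converge strongly.* Let

$$D'=\{(x,t)\in D:t>M(1-x)\},\qquad S_x=(x,1)\times(0,T).$$

For $i\in\mathcal I^-$, a backward characteristic from $D'$ stays in $D'$ until it reaches $x=1$. Hence, for each $x\in[0,1)$ and almost every $t\in(M(1-x),T)$,

$$w_i^k(x,t)=\Big[u_i^k+\sum_j\mathcal L_i^k(\mathbf 1_{S_x}\Sigma_{ij}^kw_j^k)\Big](x-a_i^k(t)).\tag{18}$$

Here $u_i^k(1-a_i^k(r))=w_i^k(1,r)$ for $0<r<T$, and $u_i^k=0$ elsewhere.

Write (18) on $D'$ as $\mathbf w^{-,k}=\mathbf r^k+\mathcal V^k\mathbf w^{-,k}$, where $\mathcal V^k$ collects the terms with $j\in\mathcal I^-$. Let $[\mathbf v]_x$ be the norm of $\mathbf v(x,\cdot)$ in $L^2(M(1-x),T)$.

By (17), Lemma 3(b) and (15), there is $\mathbf r$ with $[\mathbf r^k-\mathbf r]_x\to0$ for every $x$. By Lemma 3(c) and (15), $[\mathcal V^k\mathbf v^k-\mathcal V^0\mathbf v]_x\to0$ for every $x$ whenever $\mathbf v^k\to\mathbf v$ in $L^2(D')$. These quantities are bounded uniformly in $x$ and $k$, so both convergences also hold in $L^2(D')$.

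Parametrize each characteristic by its position $\xi$. Its crossing time at $\xi$ is a bi-Lipschitz function of its crossing time at $x$, with constant $M^2$. Minkowski's inequality therefore gives

$$[\mathcal V^k\mathbf v]_x\le C\int_x^1[\mathbf v]_\xi\,d\xi.$$

By this Volterra bound, the Neumann series for $(\mathrm{Id}-\mathcal V^k)^{-1}$ converges on $L^2(D')$, with a bound independent of $k$. Setting $\mathbf v=(\mathrm{Id}-\mathcal V^0)^{-1}\mathbf r$, we obtain

$$\mathbf w^{-,k}-\mathbf v=(\mathrm{Id}-\mathcal V^k)^{-1}\big(\mathbf r^k-\mathbf r+(\mathcal V^k-\mathcal V^0)\mathbf v\big)\to0.$$

Thus $\mathbf w^{-,k}\to\mathbf w^-$ in $L^2(D')$. Formula (18) at $x=0$ then shows that $\mathbf w^{-,k}(0,\cdot)$ converges strongly in $L^2(M,T)$ to some $\beta$.

*Step 3: the limit is a nominal solution after time $M$.* For $\varphi\in C^1([0,1]\times[M,T])$ vanishing at $t=T$,

$$\int_0^1(w_i^k\varphi)(x,M)\,dx+\int_M^T\!\!\int_0^1\big(w_i^k\varphi_t+\lambda_i^kw_i^k\varphi_x+(\Sigma^k\mathbf w^k)_i\varphi\big)=\int_M^T\lambda_i^k\big[w_i^k\varphi\big]_{x=0}^{x=1}dt.$$

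A characteristic meets a rectangle during a single time interval, so

$$\|\lambda_i^k-\lambda_i^0\|_i\le(1+MT)\,|\lambda_i^k-\lambda_i^0|_{[0,T]}\to0.$$

Also $\|\tilde\Sigma_{ij}^k\|_j\to0$. Lemma 3(a) therefore lets us pass to the limit on the left.

For $i\in\mathcal I^-$, both traces converge strongly, so we can pass to the limit on the right. For $i\in\mathcal I^+$, take $\varphi(1,\cdot)=0$ and use

$$\Lambda^{+,k}Q^k\mathbf w^{-,k}(0,\cdot)\rightharpoonup\Lambda_0^+Q_0\beta.$$

Each $w_i$ is thus a weak solution of a scalar transport equation with constant speed $\lambda_i^0$, source $(\Sigma_0\mathbf w)_i$, and the limiting inflow data. This weak solution is unique and is given by characteristics. The identity for $i\in\mathcal I^-$ also identifies $\beta=\mathbf w^-(0,\cdot)$. Hence $\mathbf w(t)=\Phi_0(t-M)\mathbf w(M)$ on $[M,T]$.

Continue $\mathbf w$ by this formula beyond $T$. Assumption 1 and (8) give

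$$\|\mathbf w(t)\|^2+\int_t^{t+1}|\mathbf w^-(0,r)|^2dr\le Ce^{-2\omega t},\qquad t\ge M.\tag{19}$$

In (19) and in the rest of this proof, $C$ is independent of $T$.

*Step 4: a Lyapunov functional controls the rightward components.* Let

$$V^k(t)=\int_0^1e^{-\nu x}|\mathbf w^{+,k}(x,t)|^2dx,\qquad\nu=M(3M+2\omega+1).$$

By (9),

$$\dot V^k\le-(2\omega+1)V^k+M\|\mathbf w^{-,k}(t)\|^2+M^3|\mathbf w^{-,k}(0,t)|^2.$$

Integrate from time $M$, where $V^k\le e^{2b(1+M)}$. Step 2 and (19) give $\limsup_kV^k(t)\le Ce^{-2\omega t}$ on $[M,T]$. Using (8), Step 2 and the reverse Fatou lemma, we conclude that

$$\limsup_k\|\mathbf w^k(T)\|^2\le e^{4b}\limsup_k\int_{T-1}^T\|\mathbf w^k(t)\|^2dt\le Ce^{-2\omega T}.\qquad∎$$

### C. Proofs of Theorem 1 and Corollary 1

Choose an integer $T\ge M+1$ with $C_1e^{-\omega T}\le e^{-\zeta T-1}$, and set

$$\delta=\delta_T/T,\qquad B=b(1+T)+\zeta T+1,\qquad\kappa=3B+\log T.$$

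Divide $[qT,(q+1)T]$ into $T$ unit intervals. Let $\xi_q=1$ if $d>\delta$ on at least one of them, and let $\xi_q=0$ otherwise. Subadditivity, Lemma 4 and (8) give

$$\|\Phi((q+1)T,qT)\|\le e^{-\zeta T-1}e^{B\xi_q}.\tag{20}$$

Let $L=\lceil h/T\rceil+1\le2(1+h)$. For $q\ge L$, the variables $\xi_0,\dots,\xi_{q-L}$ are $\mathcal F_{(q-L+1)T}$-measurable, and $(q-L+1)T\le qT-h$. By (10) and the tower property,

$$\mathbb E\big[e^{pBL\xi_q}\,\big|\,\mathcal F_{(q-L+1)T}\big]\le1+Te^{pBL}e^{-\kappa p(1+h)}\le2.$$

Split the indices $q<N$ into residue classes modulo $L$. In each class, bound the first factor by $e^{pBL}$ and the others by successive conditioning. Hölder's inequality yields

$$\mathbb E\,e^{pB\sum_{q<N}\xi_q}\le\prod_{r=0}^{L-1}\Big(\mathbb E\prod_{q<N,\ q\equiv r}e^{pBL\xi_q}\Big)^{1/L}\le e^{pBL}2^N.$$

Together with (20), this gives $\mathbb E\|\Phi(NT,0)\|^p\le e^{pBL}e^{-p\zeta NT}$. By (8), intermediate times cost a further factor of at most $e^{pB}$. Since $L+1\le3(1+h)$, (11) follows.

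Markov's inequality and the Borel–Cantelli lemma give the almost sure rate along the times $NT$, and (8) extends it to all times. Finally, (12) implies (10) with $p=2$. Theorem 1 is proved. ∎

For Corollary 1, use the natural filtration of the chain, and let $I=[t+h,t+h+1]$. Let $\sigma$ be the first time $s\ge t+h$ at which $\|\mathscr X(s)-\mathscr X_0\|>\delta/C_d$. By (7), $d(I)>\delta$ implies $\sigma\in I$. Given $\mathcal F_\sigma$, the chain makes no jump during $(\sigma,\sigma+1]$ with probability at least $e^{-\tau^\star}$. Therefore

$$\frac{\delta e^{-\tau^\star}}{C_d}\,\mathbb P(d(I)>\delta\mid\mathcal F_t)\le\int_{t+h}^{t+h+2}\mathbb E\big[\|\mathscr X(s)-\mathscr X_0\|\,\big|\,\mathcal F_t\big]ds\le2\epsilon^\star.$$

Condition (10) holds with $p=2$ for $\epsilon^\star=\delta e^{-\tau^\star-2\kappa(1+h)}/(2C_d)$. ∎

### D. Proof of Theorem 2

All speeds are nominal here, so we omit their superscript and write $c=\lambda_j-\lambda_i$.

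Suppose that (c) holds, and fix $M$. For small $\epsilon$, every function supported in $[0,1]^2$, bounded by $2M$ and of gauge at most $\epsilon$ has cut norm at most $\delta$. By translation invariance and (6), every $(M,\epsilon)$-close process has $d\le\delta$ on all unit intervals. Theorem 1 gives (a). Clearly (a) implies (b).

Now suppose that (c) fails. Then there are $c_0>0$ and functions $f_k$ supported in $[0,1]^2$ with

$$|f_k|\le1,\qquad\|f_k\|_*\to0,\qquad\|f_k\|_{ij}\ge c_0.$$

We use pieces of $f_k$ to pass a wave back and forth between the components $i$ and $j$, amplifying it each time. Random signs will prevent the controller from cancelling it.

Let $\mathscr X_0$ be $M_0$-admissible. Below, constants depend only on $c_0$ and $M_0$.

*Step 1: one pulse.* Let $\rho$ be the reciprocal of a large integer. Among the $\rho^{-2}$ grid squares of side $\rho$, there is one on which $f_k$ has cut norm at least $c_0\rho^2$. Restrict $f_k$ further to a rectangle that realizes half of this value in (5), and translate the result into $[\frac12,\frac12+\rho]\times[0,\rho]$. Call it $f$, and define $K$ on $L^2(\mathbb R)$ by

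$$\langle K\psi,g\rangle=\iint f(x,t)\,g(x-\lambda_it)\,\psi(x-\lambda_jt)\,dx\,dt.$$

The sets $A,A'$ in (5) can be taken of measure at most $(1+M_0)\rho$, so $\|K\|\ge\rho/C$. The Hilbert–Schmidt norm satisfies $\|K\|_{HS}^2=c^{-1}\iint f^2\le C\rho^2$. After multiplying $f$ by a constant, we have

$$\|K\|=2,\qquad\|K\|_{HS}\le C,\qquad|f|\le C/\rho,\qquad\|f\|_*\le C\|f_k\|_*/\rho.\tag{21}$$

*Step 2: the process.* Set $s=M_0\lambda_j\rho$ and $\Pi=M_0c\rho$. Then $s\ge\rho$, $\Pi-s\ge\rho$ and $\lambda_j\Pi=cs$. Let $\varepsilon_q,\varepsilon_q'$, for $q\ge0$, be independent symmetric signs. For $0\le t<\Pi$, define

$$\tilde\Sigma_{ij}(x,q\Pi+t)=\varepsilon_qf(x,t),\qquad\tilde\Sigma_{ji}(x,q\Pi+t)=\varepsilon_q'f(x-\lambda_is,\,t-s).\tag{22}$$

The two pulses act at disjoint times, within distance $C\rho$ of $x=\frac12$. A unit time interval meets at most $C/\rho$ pulses. By (21), this process is $(M,\epsilon_k)$-close, with

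$$M=M_0+C/\rho,\qquad\epsilon_k=C\rho^{-2}\|f_k\|_*.\tag{23}$$

*Step 3: the part of the period map that is odd in both signs.* Extend $\Sigma_0$ by zero. Let $\Psi^{\varepsilon,\varepsilon'}$ be the evolution of (1) on the whole line over one period, and set

$$\mathcal A=\tfrac14\sum_{\varepsilon,\varepsilon'=\pm1}\varepsilon\varepsilon'\,\Psi^{\varepsilon,\varepsilon'}.$$

Let $\mathcal A_0$ be the same operator with $\Sigma_0$ removed. To compute it, use the profiles $W_l(y,t)=w_l(y+\lambda_lt,t)$.

The first pulse adds $\varepsilon Kw_j(\cdot,0)$ to $W_i$. The second adds $\varepsilon'(K^*W_i)(\cdot+cs)$ to $W_j$, as the substitution $(x,t)\mapsto(x+\lambda_is,t+s)$ shows. Finally, $w_j(x,\Pi)=W_j(x-cs,\Pi)$. Hence $\mathcal A_0$ acts as $K^*K$ on the $j$th component and as zero on the others. It is self-adjoint and nonnegative, with norm $4$ and trace at most $C$.

Free transport on the line is unitary. Over one period, the time integral of the supremum norm is at most $C$ for the pulses and at most $C\rho$ for $\Sigma_0$. Duhamel's formula and Grönwall's inequality give

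$$\|\mathcal A-\mathcal A_0\|\le C\rho.$$

The trace bound limits the number of eigenvalues of $\mathcal A_0$ in $[2,3]$. Thus some $r\in(2,3)$ lies at distance at least $\mu$ from its spectrum, where $\mu>0$ depends only on $c_0$ and $M_0$. Take $\rho$ so small that $C\rho<\mu$.

The circle $|z|=r$ then lies in the resolvent set of $\mathcal A_0+\vartheta(\mathcal A-\mathcal A_0)$ for $0\le\vartheta\le1$. The Riesz projection for the spectrum outside this circle is norm continuous in $\vartheta$ and nonzero at $\vartheta=0$. It is therefore nonzero at $\vartheta=1$. Hence $\mathcal A$ has spectral radius greater than $2$.

*Step 4: no control affects this part.* Let $X=(\frac14,\frac34)$. Signals travel at most $C\rho$ during a period. Fix $\rho$, independently of $k$, small enough for Step 3 and for the following two facts.

First, data outside $X$ do not meet a pulse within one period, and the pulses do not affect values outside $X$. Averaging over the signs gives $\mathcal A=\mathbf 1_X\mathcal A\mathbf 1_X$.

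Second, the boundaries do not affect $X$ within one period. For every control, with the state extended by zero,

$$\mathbf 1_X\mathbf w((q+1)\Pi)=\mathbf 1_X\Psi^{\varepsilon_q,\varepsilon_q'}\mathbf w(q\Pi).$$

For a nonanticipative control, $\mathbf w(q\Pi)$ is a function of the finitely many signs with index below $q$. Consequently,

$$\mathbf m_q=\mathbb E\Big[\Big(\prod_{l<q}\varepsilon_l\varepsilon_l'\Big)\mathbf 1_X\mathbf w(q\Pi)\Big]\quad\text{satisfies}\quad\mathbf m_{q+1}=\mathcal A\mathbf m_q.$$

It follows that $\mathbb E\|\mathbf w(q\Pi)\|\ge\|\mathcal A^q\mathbf w(0)\|$, whatever the control. By the uniform boundedness principle, there is an initial state for which $2^{-q}\|\mathcal A^q\mathbf w(0)\|$ is unbounded. In (23), $M$ is independent of $k$ and $\epsilon_k\to0$. Thus (b) fails. ∎

## V. Examples

### A. The role of the hypotheses

*Conditioning.* Take $n=3$, $m=1$, speeds $\pm1$, $\Sigma=0$, $Q=(1,0,0)^{\mathsf T}$ and $R_0=0$. The backstepping law is $U=0$. Let $R$ start at $0$, jump to $(2,0,0)$ at rate $\epsilon/2$, and return at rate $1/2$, where $0<\epsilon\le1$. Then $\mathbb E\|\mathscr X(t)-\mathscr X_0\|\le2\epsilon$ for all $t$.

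Start from $\mathbf w^+=0$ and $\mathbf w^-=1$. If $R\ne0$ throughout $[1,2q]$, then $\|\mathbf w(2q)\|=2^q$. Hence

$$\mathbb E\|\mathbf w(2q)\|^2\ge\mathbb P(R(1)\ne0)\,(4/e)^q\to\infty.$$

Thus (3) is insufficient for any threshold depending only on the modes, the nominal parameters and the rate bound. The argument in [1] averages over the current mode as though it were independent of the state.

For this chain, the left side of (10) is at most $e^{-h/2}+2\epsilon$. Taking $\epsilon=e^{-h/2}$ shows that the bound in (10) must in general decrease exponentially in $h$.

*The uniform norm on $R$.* In the same plant, let $R=(2,0,0)$ on the intervals $[2q-1,2q-1+\eta]$, with $0<\eta<1$, and let $R=0$ elsewhere. Then $\|\mathbf w(2q)\|=2^q\sqrt\eta$. No $L^r$ norm with finite $r$ can replace item 4 of Definition 1.

*The cut norm.* Let $f_k=\cos(kt)$ on $[0,1]^2$, with nominal speeds. Its line norms are $O(1/k)$. In characteristic coordinates $t=(y-y')/c$, so

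$$f_k=\cos\tfrac{ky}c\cos\tfrac{ky'}c+\sin\tfrac{ky}c\sin\tfrac{ky'}c.$$

The level-set bound in the proof of Lemma 2 gives $\frac14\le\iint f_k^2\le8\|f_k\|_{ij}$. The gauge $\|\cdot\|_i+\|\cdot\|_j$ therefore violates Theorem 2(c). Item 3 of Definition 1 cannot be dropped, whichever nonanticipative controller is used.

### B. Large deviations that are tolerated

The cut norm can be estimated from four-point correlations. Take $I=[0,1]$, an opposite pair, and $Y=[-M,M+1]$. Let $\gamma$ be a bounded function on $Y^2$ such that $\gamma\circ\Theta=f/c_{ij}$ on $[0,1]\times I$.

**Lemma 5.** *With $C$ depending only on $M$ and the bound on $\gamma$,*

$$\|f\|_{ij}^8\le C\int_{Y^4}\gamma(y_1,y_1')\gamma(y_1,y_2')\gamma(y_2,y_1')\gamma(y_2,y_2').\tag{24}$$

*Proof.* Let $G$ be the operator with kernel $\gamma$. The integral equals $\operatorname{tr}\big((G^*G)^2\big)\ge\|G\|^4$.

For a rectangle $S$, the boundary of $\Theta(S)$ consists of four curves of bounded length. In a grid of mesh $\eta\le1$, the squares meeting this boundary have total area at most $C\eta$. There are at most $C\eta^{-2}$ squares inside $\Theta(S)$, and each contributes at most $\eta\|G\|$ to (5). Hence $\|f\|_{ij}\le C(\eta+\|G\|/\eta)$. Optimizing in $\eta$ gives $\|f\|_{ij}\le C\|G\|^{1/2}$. ∎

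Let $\theta$ be an irreducible, homogeneous, finite Markov chain with invariant law $\pi$. Let $\mathscr X_\ell$ be $M$-admissible modes indexed by its states.

**Corollary 2.** *Let Assumption 1 hold with $\Sigma_0=\sum_\ell\pi_\ell\Sigma_\ell$. Fix $p\ge1$ and $0<\zeta<\omega$. The conclusions of Theorem 1 hold, for some $h$, in each of the following cases.*

*(a) The parameters $\Lambda,Q,R$ are nominal. The domain is divided into $N$ equal cells, and $\Sigma(x,t)=\Sigma_{\theta_l(t)}(x)$ in cell $l$. The $\theta_l$ are independent copies of $\theta$ with arbitrary initial states, and $N$ is sufficiently large.*

*(b) The parameters are $\mathscr X(t)=\mathscr X_{\theta(\nu t)}$ with $\nu$ sufficiently large, and*

$$\Lambda_0=\sum_\ell\pi_\ell\Lambda_\ell,\qquad\Lambda_0^+Q_0=\sum_\ell\pi_\ell\Lambda_\ell^+Q_\ell,\qquad\max_\ell|R_\ell-R_0|\le\delta.$$

Case (b) is an averaging principle of the classical type [18]. Case (a) needs no averaging in time, since the chain may be arbitrarily slow. For instance, it allows two equally likely modes $\Sigma_0\pm H$ with any constant matrix $H$. The deviation then has size $|H|$ at every point and every time.

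*Proof.* (a) Given $\mathcal F_t$, the cells evolve independently. On $[t+h,t+h+1]$, the conditional mean of $\tilde\Sigma$ tends uniformly to zero as $h\to\infty$. Fix $h$, independently of $N$, so that its norm is at most $\delta/2$.

Apply (24) to a conditionally centered entry $f$ of $\tilde\Sigma$, extending $\gamma$ by zero. The conditional mean of the integrand vanishes unless the first point shares a cell with one of the other three. Since $x=(\lambda_j^0y-\lambda_i^0y')/c_{ij}^0$, such quadruples have measure at most $C/N$. Thus $\mathbb E[\|f\|_{ij}^8\mid\mathcal F_t]\le C/N$ for every opposite pair. By (6) and Markov's inequality, the left side of (10) is at most $C/(N\delta^8)$.

(b) Take $h=0$. By homogeneity, it suffices to show that items 1–3 of Definition 1 on $[0,1]$ tend to zero in probability, from each initial mode.

Each function in those items is a finite sum of terms $\sigma(x)g(\theta(\nu t))$, with $\sigma$ bounded and $\sum_\ell\pi_\ell g(\ell)=0$. Approximate $\sigma$ in $L^1$ by step functions and use (6). Since $|f|_I\le\|f\|_{ij}$ for functions of time, it remains to prove that $\|g(\theta(\nu\,\cdot))\|_{ij}\to0$ in probability for every opposite pair.

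Let $c(\ell)$ be the value of $c_{ij}$ in mode $\ell$. In the clock $u=a_j(t)-a_i(t)$, the mode is an irreducible Markov chain $\hat\theta(u)$ whose rates out of $\ell$ are those of $\theta$ multiplied by $\nu/c(\ell)$. Its invariant law is proportional to $\pi_\ell c(\ell)$, so $g/c$ has mean zero under that law.

Use (24) with $\gamma(y,y')=(g/c)(\hat\theta(y-y'))$ for $y\ge y'$, and $\gamma=0$ otherwise. For almost every quadruple, the four values of $y-y'$ are distinct. If one is negative, the integrand vanishes. Otherwise, condition on the chain up to the second largest value. The conditional mean of the remaining factor tends to zero as $\nu\to\infty$. Dominated convergence completes the proof. ∎

## VI. Conclusions

A nominal backstepping law stabilizes an $n+m$ hyperbolic system with bounded random parameters when the distance of Definition 1 is small in conditional mean after a fixed lag. This distance permits large deviations in every parameter except the reflection at the actuated end. For the two couplings between counter-propagating waves, the cut norm is the weakest gauge that gives robustness at all amplitude bounds, even if the controller observes the parameters. Explicit thresholds, space-dependent speeds and input delays remain to be treated.
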